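# On the Effective Context Window of Selective State-Space Models for Filtering Unknown Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** A selective state-space model (SSM) can read a trajectory of any length. We ask how much of that trajectory one selective layer can use to learn unknown dynamics. For stable, fully observed linear systems with normalized outputs, we determine the smallest worst-case excess error over the Kalman predictor that a layer of unrestricted width can reach over a horizon $T$. It is $\Theta(1/\log T)$ for scalar systems and $(\log\log T)^{-4+o(1)}$ in every higher dimension. The lower bounds hold for all commuting gates, with no restriction on weights or precision. A single layer can therefore learn these systems in context, but it needs an exponentially long trajectory in dimension one and a doubly exponentially long one from dimension two onward.

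## I. INTRODUCTION

A sequence model trained on many dynamical systems can predict the outputs of a new system without being given its equations. Du et al. [1] studied this for transformers. Tang et al. [2] did so for the selective layer of Mamba [3], and emphasized that a recurrent layer has no context window. Their analysis compares a trained layer with the best layer of the same architecture, $\mathrm{SSM}^\star$. It does not say how much $\mathrm{SSM}^\star$ itself gains from a longer trajectory.

We ask how long a window an elementary adaptive filter needs in order to match the best selective layer. Call the mean squared error in excess of the Kalman predictor's the *gap*. For outputs in $\mathbb R^m$, the answer is as follows.

| Dimension | Best gap of one layer | Horizon needed for gap $\delta$ | Window that does as well |
|---|---|---|---|
| $m=1$ | $\Theta(1/\log T)$ | $\exp\Theta(1/\delta)$ | $O(\log T)$ |
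| $m\ge2$ | $(\log\log T)^{-4+o(1)}$ | $\exp\exp(\delta^{-1/4+o(1)})$ | $O((\log\log T)^4)$ |

Diagonal gates are known to lose information about the order of their inputs. Muça Cirone et al. [4] characterized the maps that such layers approximate in continuous time, and our Lemma 1 is a discrete form of their observation. Heo et al. [5] bounded the resulting error from below on suitably chosen input paths. Bondaschi et al. [6] found experimentally that one Mamba layer fails to learn Markov chains when its convolution is removed.

The closest statistical results concern other models. Cole et al. [7] proved an $O(\log T/T)$ worst-case error for deep linear transformers on fully observed systems, and a nonvanishing error for a restricted single attention layer. Arda et al. [8] proved linear regret for one fixed-transition SSM layer without convolution when regressors and labels occupy different tokens. Zhang and Xing [9] argued that selective SSMs are asymptotically efficient, assuming a sufficiently expressive class. To our knowledge, neither the consistency of one selective layer in our setting nor either rate in the table was known.

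Several of our tools are borrowed. Projecting a likelihood ratio in the Hermite basis is standard in the low-degree method [10]. Estimating long-run variances by logarithmic averages of partial sums goes back to Peligrad and Shao [11], and trading polynomial bias against exponential variance to Lepski et al. [12]. The change at $m=2$ comes from a differential constraint on the layer's mean output (Lemma 3), which appears to be new.

Section II sets up the problem, Section III proves the bounds, and Section IV compares them with windowed predictors.

*Specific Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. Monic Hermite polynomials are denoted by $\mathrm{He}_\alpha$. Positive constants $c,C$ depend only on $m$ and the stability radius $\rho$, and may change between occurrences. All theorems are for sufficiently large $T$.

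## II. PRELIMINARIES AND PROBLEM SETUP

### A. The SSM Architecture

A *commuting layer* is a predictor
$$h_n=\mathbf G(y_n)h_{n-1}+\mathbf b(y_n),\qquad \hat y_{n+1}=\mathbf C(y_n)h_n+\mathbf d(y_n),\tag{1}$$
where $\mathbf G(y)\mathbf G(y')=\mathbf G(y')\mathbf G(y)$ for all $y,y'$. The four maps are arbitrary Borel functions, $h_0$ is fixed, and the state has any finite dimension. We denote this class by $\mathcal C$. It allows per-channel gates, complex eigenvalues, token-wise embeddings, output gates and skip connections. Let $\mathcal C_+$ be the subclass with $h_0=0$ and diagonal gates with entries in $(0,1)$.

The class $\mathcal A$ of [2], taken over all state dimensions, has gates $\exp(\Delta(y)\mathbf A)$ for a fixed matrix $\mathbf A$. Hence $\mathcal A\subset\mathcal C$. For $m=1$, its stable members are
$$\hat y_{n+1}=y_n\sum_{i\le n}\varphi(\Delta_{i+1}+\dots+\Delta_n)\,\Delta_i\,y_i^2,\qquad \Delta_i=\mathrm{softplus}(p+qy_i),\tag{2}$$
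where $\varphi$ is any finite linear combination of decaying exponentials.

### B. Filtering Problem

Fix $\rho\in(0,1)$. For $A\in\mathbb R^{m\times m}$ with $\|A\|<1$, let $\mathbb P_A$ be the law of
$$y_0=0,\qquad y_{n+1}=Ay_n+(I-AA^\top)^{1/2}\xi_{n+1},\tag{3}$$
with independent standard Gaussian $\xi_n$. This is the model of [2] with state $(I-AA^\top)^{-1/2}y_n$, unit process noise and no measurement noise. Every stable, fully observed linear system with nondegenerate Gaussian noise has this form after whitening. The stationary law is $\mathcal N(0,I)$ for every $A$, so the dynamics must be learned from temporal dependence.

The Kalman predictor is $Ay_n$. For a predictor $F$ and a class $\mathcal F$, define
$$\mathcal G_T(F,A)=\frac1T\sum_{n=1}^T\mathbb E_A|\hat y_{n+1}-Ay_n|^2,\qquad \mathcal G^\star_T(\mathcal F)=\inf_{F\in\mathcal F}\ \sup_{\|A\|\le\rho}\mathcal G_T(F,A).$$
The predictor may be chosen with knowledge of $T$.

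## III. THEORETICAL ANALYSIS

We first establish two constraints on the mean output of any commuting layer. They give the lower bounds. We then construct layers that match them.

### A. Constraints on a Commuting Layer

Let $\pi_{ij}$ exchange the inputs at times $i$ and $j$. Call $f(y_1,\dots,y_n)$ *admissible* if, for all $i<j<n$, the difference $f-f\circ\pi_{ij}$ does not depend on $y_1,\dots,y_{i-1}$.

**Lemma 1.** *For every layer in $\mathcal C$, the function $f_n=\langle\hat y_{n+1},y_n/|y_n|\rangle$ is admissible.*

*Proof.* The state $h_n$ equals $\mathbf G(y_n)\cdots\mathbf G(y_i)h_{i-1}$ plus a function of $y_i,\dots,y_n$. The exchange changes neither the first term nor $y_n$. ∎

In this subsection and the next, $L^2$ norms are taken under $\mathbb P_0$, for which the inputs are independent standard Gaussians. For $U\subseteq\{1,\dots,n\}$, let $f_U$ be the part of the Hermite expansion of $f$ that involves exactly the times in $U$. If $r=\min U<n$, put
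$$k=n-1-r,\qquad v=|U\cap(r,n)|,$$
and call $\tau=(r,v,\mathbf 1\{n\in U\})$ the *type* of $U$.

For admissible $f$ and $r<i<j<n$, we have $f_U=(f\circ\pi_{ij})_U$. The $\binom kv$ sets of a given type therefore have components of equal norm, and
$$\|f_U\|_2=a_\tau\binom kv^{-1/2},\qquad \sum_\tau a_\tau^2\le\|f\|_2^2.\tag{4}$$

Under $\mathbb P_A$ the inputs have covariance $I+\Gamma(A)$, where $\Gamma$ is symmetric with blocks
$$\Gamma_{ij}=A^{i-j}-A^i(A^\top)^j\quad(i>j),\qquad \Gamma_{ii}=-A^i(A^\top)^i.$$
These formulas also define $\Gamma(A)$ for complex $A$. Write
$$\exp(\tfrac12u^\top\Gamma u)=\sum_\alpha c_\alpha(\Gamma)u^\alpha,\qquad L=\sum_\alpha c_\alpha(\Gamma)\mathrm{He}_\alpha .$$
For real symmetric $\Gamma$ with $\|\Gamma\|<1$, the function $L$ is the density of $\mathcal N(0,I+\Gamma)$ relative to $\mathcal N(0,I)$. A Gaussian integral then gives
$$\|L\|_2^2=\sum_\alpha\alpha!\,c_\alpha(\Gamma)^2=\det(I-\Gamma^2)^{-1/2}.\tag{5}$$

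**Lemma 2 (Logarithmic Information).** *There is $\rho_0=\rho_0(m)\in(0,\frac12)$ with the following property. For $n\ge2$ and admissible $f\in L^2(\mathbb P_0)$, the function $\mu_f(A)=\mathbb E_Af$ extends holomorphically to the complex ball $\|A\|<\rho_0$, where*
$$|\mu_f(A)|\le C\sqrt{\log n}\,\|f\|_2 .$$

*Proof.* Put $\eta=1/10$ and define $\rho_0$ by $18\sqrt m\,(4/3)^{m/2}\rho_0=\eta^2$.

**Step 1: Bound on one component.** For $i\in U$, let $d_i$ be the distance from $i$ to the nearest other point of $U\cup\{0\}$. Put $\delta_i=18\sqrt m\,\rho_0^{d_i}<1$. Let $\bar\Gamma$ be the entrywise modulus of $\Gamma$, restricted to the times in $U$. Its row sums at time $i$ are at most
$$\sqrt m\Big(\rho_0^{2i}+2\sum_{j\in U\setminus\{i\}}\rho_0^{|i-j|}\Big)\le\delta_i/2 .$$
In particular, taking $U$ to be all times shows that $\|\Gamma\|<1$.

Divide block $(i,j)$ of $\bar\Gamma$ by $\sqrt{\delta_i\delta_j}$ to obtain $\tilde\Gamma$. This symmetric matrix is similar to a nonnegative matrix with row sums at most $1/2$, so $\|\tilde\Gamma\|\le1/2$. Each $c_\alpha$ is a polynomial with nonnegative coefficients. If $\alpha$ involves exactly the times in $U$, it follows that
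$$|c_\alpha(\Gamma)|\le c_\alpha(\bar\Gamma)\le c_\alpha(\tilde\Gamma)\prod_{i\in U}\delta_i^{1/2}.$$
Applying (5) to $\tilde\Gamma$ gives $\|L_U\|_2^2\le\prod_{i\in U}(4/3)^{m/2}\delta_i$. Hence
$$\|L_U\|_2\le\prod_{i\in U}\eta^{d_i}.\tag{6}$$
For fixed $n$, the norm $\|L\|_2$ is thus bounded on the ball. The series of polynomials $\sum_\alpha c_\alpha(\Gamma(A))\,\mathbb E_0[f\,\mathrm{He}_\alpha]$ converges uniformly there and defines the extension.

**Step 2: Sum over one type.** Fix $\tau$ with $v\ge1$. The points of $U\cap(r,n)$ divide $[r,n]$ into lengths $g_1,\dots,g_{v+1}\ge1$ with sum $k+1$. By (6),
$$\|L_U\|_2\le(\eta^r+\eta^{g_1})\prod_{j=1}^v(\eta^{g_j}+\eta^{g_{j+1}}).$$
Expand the product. Each length occurs at most twice in a monomial. Let $z$ be the number of lengths that do not occur.

In the $2^v$ monomials that take $\eta^{g_1}$ from the first factor, $z-1\le\lfloor(v-1)/2\rfloor$. In the other $2^v$ monomials, $z-1\le\lfloor v/2\rfloor$. Once the occurring lengths are fixed, the others have a prescribed sum. They can then be chosen in at most $\binom k{z-1}$ ways, or at most one way if $z=0$. Since $\sum_{g\ge1}\eta^{lg}\le(2\eta)^l$ for $l=1,2$,
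$$S_\tau:=\sum_{U\text{ of type }\tau}\|L_U\|_2\le(4\eta)^v\left[\binom k{\lfloor(v-1)/2\rfloor}+\eta^r\binom k{\lfloor v/2\rfloor}\right].$$
For $2j\le l\le2k$ we have $\binom kj^2\le\binom{2k}{2j}\le(2k)^l/l!$. Also $\binom kv\ge k^v/(e^vv!)$. Therefore
$$S_\tau^2\Big/\binom kv\le2\,(32e\eta^2)^v\Big(\frac vk+\eta^{2r}\Big),\qquad\text{where } 32e\eta^2<1 .$$

**Step 3: Sum over types.** Types with $v=0$ have $S_\tau\le\eta^r+\eta^{k+1}$. The sets $\emptyset$ and $\{n\}$ have $\|L_U\|_2\le1$. By (4) and Cauchy–Schwarz,
$$|\mu_f(A)|^2\le\|f\|_2^2\Big(2+\sum_\tau S_\tau^2\Big/\binom kv\Big)\le C\|f\|_2^2\sum_{k=1}^n\frac1k .\qquad∎$$

The second constraint exists only for $m\ge2$. Write $\partial_{ab}=\partial/\partial A_{ab}$ and
$$\mathcal D=\partial_{11}+\partial_{22}+\partial_{11}\partial_{22}-\partial_{12}\partial_{21}.$$
The second-order part of $\mathcal D$ is Cayley's operator from invariant theory.

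**Lemma 3 (Differential Constraint).** *For $m\ge2$ and admissible $f\in L^2(\mathbb P_0)$, we have $|\mathcal D\mu_f(0)|\le C\|f\|_2$, uniformly in $n$.*

*Proof.* Define a linear functional on polynomials by $\ell(u^\alpha)=\mathbb E_0[f\,\mathrm{He}_\alpha]$. Then $\mathcal D\mu_f(0)=\ell(P)$, where $P=\mathcal D\exp(\frac12u^\top\Gamma(A)u)|_{A=0}$. We may restrict $A$ to its upper left $2\times2$ block and take $u_r\in\mathbb R^2$. Then
$$\tfrac12u^\top\Gamma u=\sum_{r<n}u_{r+1}^\top Au_r+\sum_{r<n-1}u_{r+2}^\top A^2u_r-\tfrac12u_1^\top AA^\top u_1+O(\|A\|^3).$$
At $A=0$, direct differentiation gives $\mathcal DA=I$, $\mathcal DA^2=-I$ and $\mathcal D(AA^\top)=0$. Half the square of the first sum contributes $\det\big(\sum_ru_{r+1}u_r^\top\big)$. With $a\wedge b=a_1b_2-a_2b_1$, the Cauchy–Binet formula yields
$$P=\sum_{r<n}u_r\cdot u_{r+1}-\sum_{r<n-1}u_r\cdot u_{r+2}+\sum_{r<s<n}(u_r\wedge u_s)(u_{r+1}\wedge u_{s+1}).$$

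Suppose every monomial of a polynomial involves $u_r$, and the polynomial is odd under some $\pi_{ij}$ with $r<i<j<n$. Admissibility implies that $\ell$ vanishes on it. This removes $u_r\cdot(u_{r+1}-u_{r+2})$ for $r\le n-3$. Using $\pi_{r+1,s+1}$, it also removes every quartic term with $r+2\le s\le n-2$.

For $r\le n-3$, only the quartic terms with $s=r+1$ and $s=n-1$ remain. Their supports have $v=2$, and no two have the same type. By (4), their total contribution is at most
$$C\|f\|_2\Big(\sum_{k\ge2}\binom k2^{-1}\Big)^{1/2}\le C\|f\|_2 .$$
There are at most four terms with $r\ge n-2$, each bounded by $C\|f\|_2$. ∎

### B. Lower Bounds on Filtering Performance

Put $\theta_0=\min(\rho,\rho_0/2)$.

**Theorem 1.** *For every $m\ge1$ and every $F\in\mathcal C$,*
$$\mathcal G_T(F,0)+\mathcal G_T(F,\theta_0I)\ge\frac c{\log T}.\tag{7}$$
*If $m\ge2$, then moreover*
$$\mathcal G_T^\star(\mathcal C)\ge\frac c{(\log\log T)^4}.\tag{8}$$

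*Proof.* **Step 1: The mean output.** Write $\varepsilon(A)=\mathcal G_T(F,A)^{1/2}$. We may assume $\varepsilon(0)\le1$. Let $\mu$ be the average of $\mu_{f_n}$ over $T/2<n\le T$, with $f_n$ from Lemma 1. The average of $\|f_n\|_2$ is at most $\sqrt2\,\varepsilon(0)$. Lemma 2 and, for $m\ge2$, Lemma 3 give
$$\sup_{\|A\|<\rho_0}|\mu(A)|\le C\sqrt{\log T}\,\varepsilon(0),\qquad|\mathcal D\mu(0)|\le C\varepsilon(0).\tag{9}$$

Let $Z$ be an independent standard Gaussian vector and $\kappa=\mathbb E|Z|/m$. The Lipschitz function $y\mapsto y^\top Ay/|y|$ has mean $\kappa\operatorname{tr}A$ at $Z$. Under $\mathbb P_A$, the vector $y_n+A^nZ$ is standard Gaussian. For real $A$ with $\|A\|\le\theta_0$, it follows that
$$|\mu(A)-\kappa\operatorname{tr}A|\le\sqrt2\,\varepsilon(A)+C2^{-T/2}.\tag{10}$$
Taking $A=\theta_0I$ in (9) and (10) proves (7).

**Step 2: Higher dimensions.** Let $\varepsilon=\sup_{\|A\|\le\rho}\varepsilon(A)$. For real $B$ with $\|B\|\le\theta_0$, the function $z\mapsto\mu(zB)-\kappa z\operatorname{tr}B$ is holomorphic on $|z|<2$ and bounded there by $C\sqrt{\log T}$. Let $P_B$ be its Taylor polynomial of degree $D=\lceil2\log_2\log T\rceil$. Cauchy's estimates and (10) give
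$$\max_{[-1,1]}|P_B|\le\sqrt2\,\varepsilon+C(\log T)^{-3/2}.$$
Bernstein's inequality states that differentiation increases the maximum of a trigonometric polynomial of degree $D$ by at most a factor $D$. Applied to $P_B(\sin x)$, it bounds $|P_B'(0)|$ and $|P_B''(0)|$ by $D^2\max_{[-1,1]}|P_B|$.

The operator $\mathcal D$ is a fixed linear combination of first and second directional derivatives, and $\mathcal D\operatorname{tr}A=2$. Thus
$$|\mathcal D\mu(0)-2\kappa|\le CD^2\big(\varepsilon+(\log T)^{-3/2}\big).$$
Together with (9), this forces $\varepsilon\ge cD^{-2}$, which is (8). ∎

*Remark.* In [2] the risk is averaged over a distribution $\mathcal D_{\rm sys}$. Bound (7) applies to the uniform distribution on two fixed systems. A doubly logarithmic bound also holds for one fixed distribution when $m\ge2$. Put half the mass at $0$ and spread the rest uniformly over $\|A\|\le\theta_0$. In Step 2, use the Taylor polynomial in all entries of $A$, together with Nikolskii's inequality $\|P\|_\infty\le CD^{m^2}\|P\|_{L^2}$ for polynomials of degree $D$ on this convex body. The average gap is then at least $c(\log\log T)^{-4-2m^2}$. These bounds apply to $\mathrm{SSM}^\star$, so no amount of training data removes them.

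### C. Performance Guarantee for Scalar Systems

The law of $(y_1,\dots,y_T)$ under (3) has density at most $(1-\rho^2)^{-m/2}$ relative to the stationary law. It therefore suffices to prove upper bounds for stationary trajectories, which we use from now on. They satisfy $\mathbb E\,y_{j+h}y_j^\top=A^h$, and their covariance matrices have norm at most $(1+\rho)/(1-\rho)$.

We use two standard facts about such Gaussian vectors. Concentration gives $\|g-\mathbb Eg\|_4\le C\,\mathrm{Lip}(g)$. Hypercontractivity gives $\|P\|_4\le3^{k/2}\|P\|_2$ for polynomials of degree $k$. Throughout,
$$K=\lceil\sqrt T\rceil,\qquad H=\sum_{r\le K}1/r\ge\tfrac12\log T .$$

**Theorem 2.** *For $m=1$, we have $\mathcal G^\star_T(\mathcal A)\le C/\log T$. Hence $\mathcal G^\star_T(\mathcal A)$ and $\mathcal G^\star_T(\mathcal C)$ are both $\Theta(1/\log T)$.*

*Proof.* Define
$$g(z)=1-2\int_0^\infty xe^{-x^2/2}\cos(xz)\,dx,\qquad Z_r=\frac1{\sqrt r}\sum_{j=n-r+1}^ny_j,$$
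$$\hat A_n=\frac1H\sum_{r=1}^{\min(K,n-1)}\frac{y_{n-r}^2\,g(Z_r)}r .$$
The function $g$ is Lipschitz and $|g|\le3$, so $\|\hat A_n\|_4\le C$ for every $n$. In Steps 1 and 2, let $n>K$.

**Step 1: The main term.** The mean of $g$ under $\mathcal N(0,V)$ is $(V-1)/(V+1)$. Since $\operatorname{Var}Z_r=\frac{1+A}{1-A}+O(1/r)$, we have $\mathbb Eg(Z_r)=A+O(1/r)$.

The derivative of $\sum_{r\le K}g(Z_r)/r$ with respect to $y_{n+1-j}$ has size at most $C\sum_{r\ge j}r^{-3/2}\le Cj^{-1/2}$, and it vanishes for $j>K$. The sum is therefore $C\sqrt H$-Lipschitz, and
$$\Big\|\sum_{r\le K}g(Z_r)/r-HA\Big\|_4\le C\sqrt H .$$

**Step 2: The remainder.** Split $\sum_{r\le K}(y_{n-r}^2-1)g(Z_r)/r$ into blocks $k^2\le r<(k+1)^2$. Within a block, $\|Z_r-Z_{k^2}\|_8\le Ck^{-1/2}$, so
$$\|g(Z_r)/r-g(Z_{k^2})/k^2\|_8\le Ck^{-5/2}.$$
Freezing this coefficient at $r=k^2$ costs $Ck^{-3/2}$ in $L^4$. The sum of $y_{n-r}^2-1$ over the block has variance at most $Ck$, so the frozen block also has $L^4$ norm at most $Ck^{-3/2}$. These bounds are summable.

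Hence $\|\hat A_n-A\|_4\le C/\sqrt H$. By Hölder's inequality, the predictor $\hat A_ny_n$ has gap at most $C/H+CK/T$.

**Step 3: Realization by (2).** Choose $p$ with $\mathrm{softplus}(p)=1$, and let $\beta=\mathrm{softplus}'(p)$. As $q\downarrow0$,
$$\Delta_{n-r+1}+\dots+\Delta_n=r+q\beta\sqrt r\,Z_r+O(q^2).$$
One gate thus records both $r$ and $Z_r$. Set
$$\varphi_q(x)=\sum_{r=1}^K\frac{(1-2|x-r|)_+}{rH}\;g\Big(\frac{x-r}{q\beta\sqrt r}\Big).$$
This function is continuous, compactly supported and bounded by $3$. Weierstrass's theorem in the variable $e^{-x}$ gives a finite combination $\varphi$ of decaying exponentials within $q$ of $\varphi_q$ on $[0,\infty)$.

With this $\varphi$, the output (2) converges pointwise to $\hat A_ny_n$ as $q\downarrow0$. For $q\le1$ it is dominated by $4|y_n|\sum_i(1+|y_i|)y_i^2$. For fixed $T$, all trajectory densities are bounded by a constant multiple of one Gaussian density. The convergence therefore holds in $L^2$, uniformly over $|A|\le\rho$ and $n\le T$. ∎

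### D. Performance Guarantee in Higher Dimensions

Associate with each symmetric $k$-tensor $\phi$ its Hermite polynomial $\phi(y)$. This correspondence is linear and sends $u^{\otimes k}$ to $\mathrm{He}_k(u\cdot y)/\sqrt{k!}$ for unit vectors $u$. For tensors of equal order,
$$\mathbb E[\phi(y_{j+h})\phi'(y_j)]=\langle\phi,(A^h)^{\otimes k}\phi'\rangle,$$
and the expectation is zero for different orders. For unit vectors $u,v$, define
$$\omega_\phi(A)=\sum_{h\ge1}\langle\phi,(A^h)^{\otimes k}\phi\rangle,\qquad\lambda_{k,v,u}(A)=\sum_{h\ge1}(v^\top A^hu)^k .$$

Fix tensors $\phi_0,\dots,\phi_d$ of distinct positive orders $k_0,\dots,k_d$. A *basic function of size $Q\ge2$* is
$$M(A)=\lambda_{k,v,u}(A)\prod_{j=0}^d\big(|\phi_j|^2+2\omega_{\phi_j}(A)\big)^{e_j},\tag{11}$$
where $k\ge1$ differs from every $k_j$, the $e_j$ are nonnegative integers, and $k+\sum_je_j\le Q$. We show that basic functions can be estimated, and then that they approximate $A$. Constants may depend on the fixed tensors, which Lemma 5 chooses from $m$ and $\rho$ alone.

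**Lemma 4 (Estimation).** *For $M$ as in (11), put $Z_r(\phi)=r^{-1/2}\sum_{j=n-r+1}^n\phi(y_j)$ and*
$$W_r=\frac{u^{\otimes k}(y_{n-r})}{\sqrt r}\,Z_r(v^{\otimes k})\prod_{j=0}^d\frac{Z_r(\phi_j)^{2e_j}}{(2e_j-1)!!}.$$
*For $\|A\|\le\rho$ and $K'\le\min(K,n-1)$,*
$$\Big\|\sum_{r\le K'}\big(W_r-M(A)/r\big)\Big\|_4\le Q^{CQ}\sqrt H .$$

*Proof.* Here $\lesssim$ hides a factor $Q^{CQ}$. We use the diagram formula [13]: for jointly Gaussian standard variables $\zeta_i$, the joint cumulant of the $\mathrm{He}_{l_i}(\zeta_i)$ is the sum, over connected loop-free pairings with $l_i$ half-edges at vertex $i$, of the product of the edge covariances.

Each $\phi_j$ is a fixed combination of tensor powers. There are $\lesssim1$ pairings, each contains a spanning tree, and an edge between times $i$ and $j$ has weight at most $\rho^{|i-j|}$. With one time fixed, the absolute cumulants summed over the other times are therefore $\lesssim1$. If the times must span at least $l$ steps, the sum is $\lesssim\rho^{l/2}$.

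Call $u^{\otimes k}(y_{n-r})$ the *marked* factor of $\sqrt r\,W_r$. We expand moments as sums, over $\lesssim1$ partitions of the factors, of products of cumulants. Singleton blocks vanish.

**Step 1: The mean.** A block of $b$ unmarked factors is $\lesssim r^{1-b/2}$. A block consisting of the marked factor and $b$ others is $\lesssim r^{-b/2}$. Partitions that are not pairings thus contribute $\lesssim1/r$ to $\sqrt r\,\mathbb EW_r$.

In a pairing, only equal orders can meet. The marked factor and $Z_r(v^{\otimes k})$ have covariance $r^{-1/2}(\lambda_{k,v,u}+O(\rho^r))$. Also $\mathbb EZ_r(\phi_j)^2=|\phi_j|^2+2\omega_{\phi_j}+O(1/r)$, and the copies of $Z_r(\phi_j)$ can be paired in $(2e_j-1)!!$ ways. Hence
$$|\mathbb EW_r-M/r|\lesssim r^{-3/2}.$$

**Step 2: The covariance.** Let $r\le r'$. The quantity $\sqrt{rr'}\operatorname{Cov}(W_r,W_{r'})$ is a sum over partitions having a *mixed* block, that is, one with factors from both products. Every block is $\lesssim1$. There are three cases.

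1. The marked factor of $W_{r'}$ lies in a mixed block. That block spans at least $r'-r$ steps, so it is $\lesssim\rho^{(r'-r)/2}$.
2. Only the marked factor of $W_r$ lies in a mixed block. Then the two marked blocks are each $\lesssim r'^{-1/2}$.
3. Neither marked factor lies in a mixed block. Their blocks contribute $\lesssim(rr')^{-1/2}$, and an unmarked mixed block is $\lesssim\sqrt{r/r'}$.

It follows that
$$|\operatorname{Cov}(W_r,W_{r'})|\lesssim(rr')^{-1/2}\big(1/r'+\rho^{(r'-r)/2}\big).$$
The sum over $r'\ge r$ is $\lesssim1/r$. This proves the bound in $L^2$. The statistic is a polynomial of degree at most $CQ$, so hypercontractivity gives the bound in $L^4$. ∎

**Lemma 5 (Approximation).** *There are tensors $\phi_0,\dots,\phi_d$ of orders $2=k_0<\dots<k_d$ with the following property. For every $\epsilon>0$ and every large odd $D$, there is a combination $\Psi$ of basic functions, with matrix coefficients, such that*
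$$\sup_{\|A\|\le\rho}\|\Psi(A)-A\|\le C_\epsilon D^{-2}.$$
*The basic functions have size $Q=CD^{1+\epsilon}$, and the norms of the coefficients sum to at most $e^{CQ}$.*

*Proof.* **Step 1: Polynomial normalization.** Take $\phi_0=I$, so that $\omega_{\phi_0}=\sum_h\|A^h\|_F^2$. Put $s=((1-\rho^2)\omega_{\phi_0}/m)^{1/2}$, which satisfies $c\|A\|\le s\le\|A\|$. With $\mathsf T_D$ the Chebyshev polynomial, define
$$\iota=\frac1{2Ds}\int_0^s\Big(\frac{\mathsf T_D(x)}x\Big)^2dx .$$
This is a polynomial of degree $D-1$ in $s^2$, and hence in $\omega_{\phi_0}$.

For odd $D$ we have $|\mathsf T_D(\sin t)|=|\sin Dt|$. Thus $|\mathsf T_D(x)|\le\min(1,Dx)$ on $[0,1]$, and $|\mathsf T_D(x)|\ge2Dx/\pi$ on $[0,1/D]$. For $0\le s\le1$, this gives
$$\tfrac15\min(1,Ds)\le s\iota\le1,\qquad\tfrac15\le\iota\le D .$$
Consequently $(\sigma,X)=(1/\iota,\iota A)$ lies in a compact set independent of $D$,
$$\mathcal X=\{(\sigma,X):0\le\sigma\le5,\ \|X\|\le C_0,\ \sigma\|X\|\le\rho\},$$
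and
$$\|X\|<1/5\ \Longrightarrow\ \|A\|\le C/D.\tag{12}$$
On $\mathcal X$ put $X_h=\sigma^{h-1}X^h$, so that $\|X_h\|\le\rho^{h-1}\|X\|$. At the point associated with $A$, we have $X_h=\iota A^h$.

**Step 2: Coordinates that determine $X$ up to transposition.** For $\phi$ of order $k$, let
$$w_\phi(\sigma,X)=\sum_h\langle\phi,X_h^{\otimes k}\phi\rangle=\langle\phi,X^{\otimes k}(I-\sigma^kX^{\otimes k})^{-1}\phi\rangle .$$
This is a rational function without poles on $\mathcal X$.

Suppose $(\sigma,X)$ and $(\sigma',X')$ give the same value of $w_\phi$ for all $\phi$ of all large orders. We may assume $\|X'\|\ge\|X\|$. By polarization, for all $u,v\in\mathbb R^m$ and all large $k$, the two points give the same value of
$$\sum_h\big[(v^\top X_hu)^k+(v^\top X_h^\top u)^k\big].$$
The high power sums of an absolutely summable real sequence determine its nonzero terms, because moments determine a finite signed measure of compact support. So for each $(u,v)$ there is $Y\in\{0\}\cup\{X_h,X_h^\top:h\ge1\}$ with $v^\top(X'-Y)u=0$. Countably many null sets cannot cover $\mathbb R^{2m}$, so $X'$ equals one such $Y$. Comparing norms gives $X'\in\{X,X^\top\}$.

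Every pair with $X'\notin\{X,X^\top\}$ is therefore separated by tensors of arbitrarily large order. Choose $\phi_1,\phi_2,\dots$ of increasing orders above $2$, each separating such a pair that its predecessors in this list do not. The numerators of $w_{\phi_j}(\sigma,X)-w_{\phi_j}(\sigma',X')$ generate a strictly increasing chain of ideals, so the process stops by Hilbert's basis theorem. The resulting map $w=(w_{\phi_1},\dots,w_{\phi_d})$ determines $X$ up to transposition.

**Step 3: Local formulas for $X$.** A *ridge sum* is a function
$$R(\sigma,X)=\sum_jB_j\sum_{h\ge1}g_j(v_j^\top X_hu_j),$$
with finitely many constant matrices $B_j$, unit vectors $u_j,v_j$, and smooth functions $g_j$ that vanish near $0$. We claim that for each $Y\ne0$, some ridge sum equals $X$ whenever $X$ is near $Y$ or $Y^\top$.

Fix $\rho'\in(\rho,1)$. Consider unit pairs with $v^\top Yu>\rho'\|Y\|$. If $Y\ne Y^\top$, also require $v^\top Yu\ne v^\top Y^\top u$. These pairs form a nonempty open set, so the matrices $vu^\top$ span $\mathbb R^{m\times m}$. Finitely many of them therefore give an identity $X=\sum_jB_j\,(v_j^\top Xu_j)$.

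Let $g_j$ equal the identity near $v_j^\top Yu_j$ and vanish on $(-\infty,\rho'\|Y\|]$. If $Y\ne Y^\top$, let it also vanish near $v_j^\top Y^\top u_j$. For $X$ near $Y$ or $Y^\top$, all terms with $h\ge2$ vanish, since $\|X_h\|\le\rho\|X\|$. Thus $R=X$ near $Y$. If $Y\ne Y^\top$, then $R=0$ near $Y^\top$, and we add the corresponding sum for $Y^\top$. This proves the claim.

On $\{\|X\|<1/5\}$ we use $R_0=\sum_hX_h$ instead. It satisfies $\|R_0-X\|\le C\sigma\|X\|^2$.

**Step 4: Gluing.** By compactness, $\mathcal X$ has a finite open cover by $O_0=\{\|X\|<1/5\}$ and sets $O_i$ on which a ridge sum $R_i$ equals $X$. Each set is defined by a transposition-invariant condition on $X$, so it is a union of fibers of $w$. The open sets $\mathbb R^d\setminus w(\mathcal X\setminus O_i)$ therefore cover $w(\mathcal X)$.

Take a smooth partition of unity $(\chi_i)$ on $w(\mathcal X)$ subordinate to these sets. None of these choices depends on $D$. At $(\sigma,X)=(1/\iota,\iota A)$, implication (12) gives
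$$\Big\|\sigma\sum_i\chi_i(w)R_i-A\Big\|\le C\|A\|^2\,\mathbf 1\{\|X\|<1/5\}\le CD^{-2}.\tag{13}$$

**Step 5: Passage to polynomials.** By Jackson's theorem, a smooth function on a cube has polynomial approximations of degree $J$ with error $O(J^{-a})$, for every fixed $a$. Take $J=\lceil D^\epsilon\rceil$ and approximate each $\chi_i$ and each $g_j(x)/x^{k_d+1}$. Since $\sum_h\|X_h\|^{k_d+1}\le C$, the expression in (13) changes by at most $C_\epsilon D^{-2}$. Now substitute
$$w_{\phi_j}=\iota^{k_j}\omega_{\phi_j},\qquad\sigma\sum_h(v^\top X_hu)^k=\iota^{k-1}\lambda_{k,v,u}.$$
Only $k=1$, from $R_0$, and $k>k_d$ occur. The result is thus a combination of basic functions of size $CDJ$.

A polynomial of degree $l\ge1$ has coefficient sum at most $C^l$ times its maximum on a fixed cube. Applying this to $\iota$ and to the approximating polynomials bounds the total coefficient sum by $e^{CDJ}$. ∎

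**Theorem 3.** *For $m\ge2$ and every $\epsilon>0$,*
$$\mathcal G_T^\star(\mathcal C_+)\le C_\epsilon(\log\log T)^{-4/(1+2\epsilon)}.$$
*Hence $\mathcal G^\star_T(\mathcal C_+)$ and $\mathcal G^\star_T(\mathcal C)$ are both $(\log\log T)^{-4+o(1)}$.*

*Proof.* **Step 1: The estimator.** Take an odd $D\asymp(\log\log T)^{1/(1+2\epsilon)}$ in Lemma 5. Then $Q^{CQ}=(\log T)^{o(1)}$. Replace each basic function in $\Psi$ by $H^{-1}\sum_{r\le\min(K,n-1)}W_r$, and call the result $\hat A_n$. For $n>K$, Lemmas 4 and 5 give
$$\|\hat A_n-A\|_4\le C_\epsilon D^{-2}+(\log T)^{-1/2+o(1)}.$$
For $n\le K$, Lemma 4 places $\hat A_n$ within $o(1)$ of $t\Psi(A)$ in $L^4$, for some $t\in[0,1]$. The predictor $\hat A_ny_n$ therefore has gap at most $C_\epsilon D^{-4}$.

**Step 2: Realization by diagonal gates.** Each entry of $\hat A_n$ is a finite sum of expressions
$$\sum_{r=0}^{n-1}\psi(y_{n-r})\,\Phi_r(y_{n-r+1},\dots,y_n),$$
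where $\psi$ is a polynomial and each $\Phi_r$ is a symmetric polynomial that does not depend on $n$. A scalar state with input map $\psi$ and gate $\gamma:\mathbb R^m\to(0,1)$ computes this expression with $\Phi_r=\gamma^{\otimes r}$.

For any probability measure $\nu$, the tuples $(\gamma^{\otimes r})_{r<T}$ span a dense subspace of $\bigoplus_{r<T}L^2_{\rm sym}(\nu^{\otimes r})$. To see this, let $(\Theta_r)$ be orthogonal to all of them. Replacing $\gamma$ by $t\gamma$ gives $\langle\Theta_r,\gamma^{\otimes r}\rangle=0$ for each $r$. Differentiating along $\gamma=\frac12+\sum_it_i\gamma_i$ then gives $\langle\Theta_r,\gamma_1\otimes\dots\otimes\gamma_r\rangle=0$ for all bounded $\gamma_i$. Hence $\Theta_r=0$.

Take $\nu=\mathcal N\big(0,2\frac{1+\rho}{1-\rho}I\big)$. For fixed $T$, the trajectory density times $|y_n|^2\psi(y_{n-r})^2$ is bounded by a constant multiple of the density of $\nu^{\otimes n}$, uniformly in $A$. Finitely many scalar states, with a readout linear in $y_n$, thus approximate $\hat A_ny_n$ arbitrarily well in $L^2$. The approximation is uniform over $\|A\|\le\rho$ and $n\le T$. ∎

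## IV. COMPARISON WITH WINDOWED PREDICTORS

Consider the estimate $\hat A_n=N^{-1}\sum_{j=n-N}^{n-1}y_{j+1}y_j^\top$, formed from the last $N$ transitions. Under the stationary law it is unbiased, and its entries have variance at most $C/N$. Predict $\hat A_ny_n$ when $n>N$ and zero otherwise. By hypercontractivity, the gap is at most
$$C(1/N+N/T).$$
By Theorem 1, a window of length $C\log T$ has a smaller worst-case gap than every commuting layer. For $m\ge2$, length $C(\log\log T)^4$ suffices.

The loss is caused by the architecture's handling of order. If the input map may see two consecutive outputs, the update
$$h_n=\gamma h_{n-1}+(1-\gamma)y_ny_{n-1}^\top$$
estimates $A$ with squared $L^4$ error $O(\gamma^{2n}+1-\gamma)$. With $\gamma=1-T^{-1/2}$, the gap is $O(T^{-1/2})$ using only $m^2$ states. For $m\ge2$, one delayed sample thus reduces the required horizon from doubly exponential to polynomial. This quantifies, for linear systems, the importance of the short convolution observed in [6].

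## V. CONCLUSIONS AND FUTURE WORK

One selective layer can learn the fully observed systems (3) in context. Its optimal gap is $\Theta(1/\log T)$ in dimension one, where the architecture of [2] is already optimal up to constants among all commuting layers. In every higher dimension the optimal gap is $(\log\log T)^{-4+o(1)}$.

The results concern a single layer whose readout is affine in the state. They do not cover convolutions, stacked layers or nonlinear readouts. The lower bounds use the presence of the white-noise system $A=0$ in the family. The upper bounds allow width and weights to grow with $T$, and for $m\ge2$ they use general diagonal gates.

It remains open whether the single softplus gate of [2] is consistent for $m\ge2$, whether the $o(1)$ in the exponent can be removed, and how many states are needed to attain either rate.

## REFERENCES

[1] Z. Du, H. Balim, S. Oymak, and N. Ozay, "Can transformers learn optimal filtering for unknown systems?" *IEEE Control Systems Letters*, vol. 7, 2023.

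[2] A. Tang, M. E. Ildiz, B. Kurt, S. Oymak, and N. Ozay, "On the generalization properties of selective state-space models for filtering tasks for unknown systems," arXiv:2604.23818, 2026.

[3] A. Gu and T. Dao, "Mamba: Linear-time sequence modeling with selective state spaces," arXiv:2312.00752, 2023.

[4] N. Muça Cirone, A. Orvieto, B. Walker, C. Salvi, and T. Lyons, "Theoretical foundations of deep selective state-space models," arXiv:2402.19047, 2024.

[5] G. Heo, T. Ngotiaoco, K. Irie, S. J. Gershman, and B. L. Sabatini, "Why depth matters in parallelizable sequence models: A Lie algebraic view," arXiv:2603.05573, 2026.

[6] M. Bondaschi et al., "From Markov to Laplace: How Mamba in-context learns Markov chains," arXiv:2502.10178, 2025.

[7] F. Cole, Y. Zhao, Y. Lu, and T. Zhang, "In-context learning of linear dynamical systems with transformers: Approximation bounds and depth-separation," arXiv:2502.08136, 2025.

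[8] E. Arda, S. Cayci, and A. Eryilmaz, "A comparative analysis of attention versus state-space models for in-context learning," arXiv:2609.32341, 2026.

[9] D. Zhang and J. Xing, "Bayesian optimality of in-context learning with selective state spaces," arXiv:2602.17744, 2026.

[10] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

[11] M. Peligrad and Q.-M. Shao, "Self-normalized central limit theorem for sums of weakly dependent random variables," *Journal of Theoretical Probability*, vol. 7, 1994.

[12] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, vol. 113, 1999.

[13] G. Peccati and M. S. Taqqu, *Wiener Chaos: Moments, Cumulants and Diagrams*. Springer, 2011.
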